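# The Price of Exact Reproducibility in Speculative Sampling: A Separation Between KL and Rényi Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated Speculative Sampling (ASpS) couples a target model $P$ and a reference model $Q$ over whole strings. With full-length drafts, it needs at most $2+2\,\mathrm{KL}(P\|Q)$ target calls on average, whatever the length $n$. However, its output for a fixed seed changes when $Q$ changes. We ask whether a lossless *drafter-invariant* decoder, whose output is exactly determined by the target and the seed, can be as fast when each call evaluates up to $W$ prefixes.

In KL divergence it cannot. There is a small absolute constant $c>0$ such that, for large $n$ and $W\le\exp(n^c)$, every such decoder needs more than $n^c$ expected calls on some pair with $\mathrm{KL}(P\|Q)\le1$.

In Rényi divergence it can, at quasi-polynomial width. For $\log W\ge C\varepsilon^{-2}\log^4n$, we construct such a decoder with at most $3+(1+\varepsilon)D_\alpha(P\|Q)/\log W$ expected calls, for all orders $\alpha\ge1+1/\log n$. The leading constant is optimal in the worst case, even without invariance.

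## 1. Introduction

Speculative sampling accelerates a large language model by letting a cheap reference model, the drafter, propose tokens that the target checks in parallel (Chen et al., 2023; Leviathan et al., 2023). Hu & Huang (2024) and Sun et al. (2025) showed that the two models should be coupled over strings rather than token by token.

These methods preserve the distribution of the output, but not the output itself. A user who fixes the seed gets different text when the drafter is updated. Daliri et al. (2025) introduced drafter-invariant decoding to remove this effect, and achieved it by returning to a token-level coupling. This leaves a basic question: can the speed of string-level coupling be combined with exact reproducibility?

Section 2 defines the model, and Section 3 quantifies the gap between the two known approaches. Section 4 builds an invariant sampler within the Tree Monte Carlo (TMC) framework of Hu & Huang. Section 5 gives lower bounds against all invariant decoders, including those with memory, lookahead and backtracking. The proofs are in Appendices A and B.

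Our contributions are as follows.

- **An impossibility theorem (Theorem 5.1).** On pairs with KL divergence at most one, ASpS needs at most four expected calls. Every lossless invariant decoder needs more than $n^c$ in the worst case, even with $\exp(n^c)$ prefixes per call.
- **An invariant decoder for Rényi divergence (Theorem 4.7).** At quasi-polynomial width it has the optimal leading constant at all orders $\alpha\ge1+1/\log n$. It needs no token-by-token closeness between the models.
- **A bound at near-linear work (Theorem 5.2).** If an invariant decoder processes $n^{1+o(1)}$ prefixes in total, it needs $n^{1/2-o(1)}$ calls on some pair with bounded Rényi divergence. Token-level coupling attains this exponent.

## 2. Background

Logarithms are natural unless a base is shown. A model $P$ on $\Sigma^n$, with $\Sigma$ finite, is a collection of *rows* $P(\cdot|\sigma)$, one for each prefix $\sigma$ of length less than $n$. Write $P(\sigma)$ for the probability of a prefix and $L(\sigma)=P(\sigma)/Q(\sigma)$. For $X\sim P$,
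$$\mathrm{KL}(P\|Q)=\mathbb E\log L(X),\qquad D_\alpha(P\|Q)=\frac1{\alpha-1}\log\mathbb E\,L(X)^{\alpha-1}\quad(\alpha>1).$$
The Rényi divergence $D_\alpha$ is nondecreasing in $\alpha$ and tends to KL as $\alpha\downarrow1$.

**Definition 2.1 (Decoder).** A decoder of width $W$ receives $Q$ and a random seed. In each *call* it submits at most $W$ prefixes and receives their rows under $P$. After $T$ calls it outputs a string. It is *lossless* if the output has law $P$ for every pair $(P,Q)$. Only calls are charged, and arithmetic is exact.

**Definition 2.2 (Drafter Invariance).** A decoder is *drafter-invariant* if there is a function $F$ such that, for every pair $(P,Q)$, its output equals $F(P,\text{seed})$ almost surely.

We use one idea from TMC. A *sub-sampler* returns a random prefix whose completion by ordinary sampling from $P$ has law $P$. It may therefore stop early without introducing bias.

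## 3. Preliminary

The following consequence of the ASpS acceptance formula is our benchmark.

**Proposition 3.1.** *With full-length drafts, ASpS satisfies $\mathbb ET\le2+2\,\mathrm{KL}(P\|Q)$.*

The invariant Gumbel decoder rejects a token with probability at most twice the total variation distance between the two rows (Daliri et al., 2025, Theorem 3). With drafts of length $g$, the Pinsker and Cauchy–Schwarz inequalities give
$$\mathbb ET\le1+n/g+\sqrt{2n\,\mathrm{KL}(P\|Q)}.$$
At bounded divergence, this is $O(\sqrt n)$ calls and $O(n)$ processed prefixes when $g=\lceil\sqrt n\rceil$.

To close the gap, an invariant sampler must compare several continuations before committing, so that small errors of the drafter can cancel. But it has to choose these continuations without knowing the drafter. Some may enter regions where the drafter is useless, and the decoder cannot skip them. KL divergence charges little for such rare regions, while Rényi divergence charges heavily. Both main theorems come from this difference.

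## 4. Drafter-Invariant Tree Monte Carlo

### 4.1. Particles and Weights

Pad both models with deterministic tokens so that $n=2^k\ge16$. Fix $\varepsilon\in(0,1]$ and set
$$b=\frac{\varepsilon}{12(k+1)},\quad\beta=1+b,\quad\tau=n^{-8},\quad s_0=\frac b{\beta\tau},\quad s_1=s_0n^{1/b},\quad\rho=\tau n^{-\beta/b}.$$
Let $\lambda=\log(1/\rho)=O(k^2/\varepsilon)$ and $z=1-1/(\beta n)$. Define
$$\hat\varphi(s)=\tau\min\{1,(s/s_0)^{-\beta}\},\qquad\varphi(s)=\hat\varphi(s)\mathbf 1\{s\le s_1\}/z.$$
Both are nonincreasing probability densities on $(0,\infty)$. The nonzero values of $\varphi$ lie in $[\rho,2\tau]$.

**Definition 4.1 (Particle).** A dyadic interval of level $j$ is a set of positions $(i2^j,(i+1)2^j]$. For $t=1,\dots,n$, perform these moves:

1. Choose a token $x_t$.
2. For each dyadic interval $I$ ending at $t$, from shortest to longest, choose a label $i_I\in\{0,\dots,\lfloor s_1\rfloor\}$.

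A *particle* is a sequence of choices for an initial part of this schedule. It is *complete of length $t$* if it ends with the last move at position $t$. The root is complete of length zero. The seed attaches an independent uniform variable on $(0,1)$ to each particle awaiting a label. Along a given particle, $U_I$ denotes the variable at the move for $I$.

**Definition 4.2 (Weights).** For a labelled interval $I$, put
$$\omega_I=\varphi\Big(\frac{i_I+U_I}{\mu_I}\Big),\qquad\mu_I=\begin{cases}P(x_t|x_{<t})&I=\{t\},\\ \omega_{I'}\omega_{I''}&I\text{ has halves }I',I'',\end{cases}$$
with $\omega_I=0$ if $\mu_I=0$. The *weight* of a particle is the product of $\omega_I$ over its maximal labelled intervals, times the probability of its last token if that token is still unlabelled. A complete particle of positive weight is *live*.

A token move multiplies the weight by the token's probability, and a label move multiplies it by $\omega_I/\mu_I$. In a live particle every $\omega_I$ is at least $\rho$, so its weight is at least $\rho^k$. A weight depends only on the seed and the rows along the particle's own string.

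### 4.2. The Sub-Sampler

**Definition 4.3 (Sampler $F$).** Start from the root, with weight one.

1. For each move in the schedule, replace the current particles one at a time, in a fixed order, by their children of positive weight. Stop early if the total weight exceeds $1+n^{-2}$.
2. Select the string of a current particle with probability $\text{weight}/(1+2n^{-2})$. With the remaining probability, select the empty string.
3. Complete the selected string by ordinary sampling from $P$.

The last two steps use separate parts of the seed.

**Theorem 4.4.** *The sampler $F$ is well defined and its output has law $P$. The selected string already has length $n$ with probability at least $1-3n^{-2}$.*

Thus the first two steps form a sub-sampler, and it does not depend on $Q$ or $W$.

### 4.3. Speculating the Sub-Sampler

**Definition 4.5 (Draft Tree).** Define $\hat\mu_I,\hat\omega_I$ as in Definition 4.2, with $Q,\hat\varphi$ in place of $P,\varphi$. Let $\pi$ be complete of length $a$. The *forecast from $\pi$* of a complete descendant of length $t$ is $\prod_I\hat\omega_I$, taken over the at most $2k$ maximal dyadic intervals in $(a,t]$.

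Put $\Delta=\log W-2k\lambda-4\log n$. The *draft tree* of $\pi$ consists of $\pi$ and its complete descendants of length less than $n$. Each branch is cut just before the first complete particle whose forecast is below $e^{-\Delta}$.

**Definition 4.6 (Invariant Decoder).** A live particle is *known* once the rows at all proper prefixes of its string have been read. While some known live particle of length less than $n$ has an unread row, submit the strings in the draft trees of all known live particles of length less than $n$. Then evaluate $F$ from the stored rows, making further calls only for its completion step.

If a batch would exceed $W$, abandon this loop and evaluate $F$ directly, with one call per position.

**Theorem 4.7 (Rényi Rate).** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\varepsilon\in(0,1]$ and $\log W\ge C\varepsilon^{-2}\log^4n$. The decoder above has width $W$ and is lossless and drafter-invariant. For every $P$, $Q$ and $\alpha>1$,*
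$$\mathbb ET\le2+(1+\varepsilon)\frac{D_\alpha(P\|Q)}{\log W}+\frac1{(\alpha-1)\log n}.$$

The leading constant cannot be lowered below one.

**Proposition 4.8.** *For every lossless decoder of width $W$ and every $\ell<n$, some binary pair has $D_\alpha=\ell\log2$ for all $\alpha$ and $\mathbb ET\ge D_\alpha/\log(2Wn^3)-2$.*

## 5. Limits of Drafter Invariance

### 5.1. Lower Bounds

**Theorem 5.1 (No KL Rate).** *There is an absolute constant $c>0$ such that the following holds for large $n$. For every lossless drafter-invariant decoder of width $W\le\exp(n^c)$, some pair on $\{0,1\}^n$ satisfies*
$$\mathrm{KL}(P\|Q)\le D_{1+1/n}(P\|Q)\le1\qquad\text{and}\qquad\mathbb ET>n^c.$$

In particular, the last term of Theorem 4.7 cannot be replaced by one that is subpolynomial in both $n$ and $1/(\alpha-1)$.

Call a prefix *processed* if it is a prefix of some submitted string.

**Theorem 5.2 (Near-Linear Work).** *For every $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. Consider binary pairs whose rows satisfy $\chi^2(P(\cdot|\sigma)\|Q(\cdot|\sigma))\le3/n$. Suppose a lossless drafter-invariant decoder of width at most $\exp(n^c)$ processes at most $n^{1+c}$ prefixes in expectation on every such pair. Then $\mathbb ET\ge n^{1/2-\varepsilon}$ on one of them.*

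### 5.2. Hard Tree Distributions

Let $q$ be a large power of two and $m=q^2/64$. On the cycle $\mathbb Z_q$, let $\psi$ equal $0$ on $[0,q/4]$, equal $\pi/2$ on $[q/2,3q/4]$, and be linear in between. Let $p(\theta)$ be the law of a bit that equals one with probability $\sin^2\psi(\theta)$.

**Definition 5.3 (Random Target).** Each node $u\in\{0,1\}^{<m}$ has an independent uniform parameter $\theta_u\in\mathbb Z_q$ and an independent uniform *password* of $\ell$ bits. At $u$, the target emits the password, emits a *decision* bit with law $p(\theta_u)$, and moves to the corresponding child. After $m$ decisions it pads with zeros. All rows following an incorrect password bit are uniform.

**Definition 5.4 (Two Drafters).**

- The *forgetful drafter* agrees with the target except at a set of *hidden* nodes. There it emits uniform password bits and treats any password as correct.
- The *blurred drafter* knows all passwords. Its decision row at $u$ is $\frac12(p(\theta'_u)+p(\theta'_u-1))$, where $\theta'_u=\theta_u+\xi_u$ and the $\xi_u$ are independent fair bits.

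Fix a lossless invariant decoder. Given the seed and the passwords, its output decisions form a function $X(\theta)\in\{0,1\}^m$. Write $\theta[u]$ for the parameters at $u$ and below.

**Definition 5.5 (Sensitive Nodes and Path Weights).** A node $u$ is *sensitive* for $\theta$ if some change of $\theta[u]$ changes $X(\theta)$. Let $\mathcal S_t$ be the set of sensitive nodes of depth $t$.

Let $w(u,\theta)$ be the probability that $X$ passes through $u$ when $\theta[u]$ alone is resampled. Put $w_t=w(X_{\le t},\theta)$ and
$$\Gamma=\frac1m\sum_{t=1}^m\mathbb E\min\{\log(1/w_t),\log m\}.$$

A decoder that is fast with the forgetful drafter has few sensitive nodes. The next lemma then makes $\Gamma$ small.

**Lemma 5.6.** *For all $B,N>0$, $\ \Pr[w_t<1/N]\le\Pr[|\mathcal S_t|>B]+(2B+1)/N$.*

A small $\Gamma$ in turn makes the decoder slow with the blurred drafter.

**Lemma 5.7.** *For every $\varepsilon\in(0,1/2]$ there is $C_\varepsilon$ such that, for large $q$ and any $\ell\ge0$, the number of calls with the blurred drafter satisfies*
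$$(\mathbb ET+1)\log(5Wm)\ge q^{1-\varepsilon}\exp(-C_\varepsilon\Gamma)/C_\varepsilon.$$

Invariance links the two drafters: the same function $X(\theta)$ must serve both.

## 6. Implementation

A draft tree can be grown one position at a time, since the forecasts of a particle's children need only its reference row. The reference model is therefore evaluated on the prefixes that are submitted to the target. Each batch, together with the prefixes already read, forms a tree, as tree attention requires.

The width in Theorem 4.7 is far beyond current serving budgets. The construction identifies what is possible in the number of calls, and we report no experiments.

## 7. Related Works

### 7.1. Accelerating LLM Inference

Sun et al. (2025) and Thomas et al. (2026) prove optimality results for block verification, which has the same prefix acceptance probabilities as ASpS. Pankratov & Alistarh (2025) and Pan (2026) study speed limits that are logarithmic in the tree budget. Pan gives a first-order $\log W/\mathrm{KL}$ limit for independently drawn target rows. Proposition 4.8 is an elementary bound of the same kind. These limits do not measure the cost of invariance.

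### 7.2. Coupling Without Communication

The closest work is Daliri et al. (2025). Their lower bound, like that of Bavarian et al. (2020), concerns a single sample and loses at most a factor of two in rejection probability. Kobus & Gündüz (2025), Rowan et al. (2025) and Liu et al. (2026) develop shared-randomness decoders with several drafts, under various notions of invariance. Theorem 5.1 shows that exact invariance has an unbounded cost over whole strings.

A single exponential race over all strings (Li & El Gamal, 2018) is invariant, but evaluating it can require exponentially many rows. The gap between coordinatewise and global shared-randomness coupling is due to Raz (2008) and Kindler et al. (2008), whose cycle examples suggested our decision rows.

### 7.3. Borrowed Techniques

The sampler uses dyadic merging (Bentley & Saxe, 1980), systematic resampling (Kitagawa, 1996) and size-biasing (Lyons et al., 1995). The password argument is standard in parallel lower bounds (Nemirovski, 1994). Lemma 5.6 adapts the intersecting-certificates argument (Blum & Impagliazzo, 1987). Lemma B.2 uses a discrete Hellinger-process inequality (Jacod & Shiryaev, 2003). We prove the forms we need.

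## 8. Conclusion

At quasi-polynomial width, exact reproducibility leaves the worst-case leading term unchanged in Rényi divergence of order at least $1+1/\log n$. In KL divergence it costs a power of the length, even at width $\exp(n^c)$.

The exponent $c$ from our proof is extremely small. The true exponent at polynomial width lies between $c$ and $1/2$, and we do not determine it. Nor do we determine the least width at which the Rényi rate holds.

## A. Proofs of the Upper Bounds

When bounding calls by a divergence we assume $P\ll Q$, since otherwise the bound is infinite.

### A.1. The ASpS Benchmark

*Proof of Proposition 3.1.* Let $L^*(\sigma)$ be the maximum of $L$ over the prefixes of $\sigma$, and let $\sigma^-$ be the parent of $\sigma$. By Hu & Huang (2024, proof of Theorem B.10), one step from the root outputs an extension of $\sigma a$ with probability $Q(\sigma)A(\sigma)P(a|\sigma)$. Here $A=1$ at the root and
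$$A(\sigma a)=\min\{1,A(\sigma)P(a|\sigma)/Q(a|\sigma)\}.$$
Thus $A=L/L^*$, and the probability equals $P(\sigma a)/L^*(\sigma)$.

Consequently, a step starting at a prefix $\sigma'$ with $L(\sigma')=L^*(\sigma')$ ends at an extension $\sigma$ of length less than $n$ with probability
$$P(\sigma|\sigma')L^*(\sigma')\big(1/L^*(\sigma^-)-1/L^*(\sigma)\big).$$
By induction, some step starts at a nonempty $\sigma$ with probability
$$P(\sigma)\big(1-L^*(\sigma^-)/L^*(\sigma)\big)=Q(\sigma)\big(L^*(\sigma)-L^*(\sigma^-)\big).$$
Sum over $\sigma$, and evaluate $L$ and $L^*$ at length $n-1$. The right side gives $\mathbb ET=\mathbb E_QL^*$. The left side and Jensen's inequality give
$$\mathbb ET\le1+\mathbb E_P\log L^*\le1+\mathrm{KL}+\log\mathbb E_P[L^*/L]\le1+\mathrm{KL}+\log\mathbb ET.$$
Now use $\log x\le x/2$. □

### A.2. Unbiasedness

*Proof of Theorem 4.4.* For $0<\mu\le1$, the sum $\sum_i\varphi((i+U)/\mu)$ has mean $\mu$. Since $\varphi$ is nonincreasing, comparison with the integral shows that the sum is within $2\tau$ of $\mu$. It is nonnegative, so its variance is at most $4\tau\mu$.

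The total weight is therefore a martingale under replacements. Its jumps are at most $2\tau$, because the other factors of a weight are at most one. At termination it is at most $1+2n^{-2}$, so the selection is well defined.

For each $x\in\Sigma^n$, the sum over current particles of $\text{weight}\times P(x|\text{string})$ is also a martingale, starting at $P(x)$. The number of replacements is bounded. Optional stopping gives
$$\Pr[F=x]=\frac{P(x)}{1+2n^{-2}}+\Big(1-\frac1{1+2n^{-2}}\Big)P(x)=P(x).$$

There are fewer than $2n$ label moves, and each adds at most $4\tau$ to the variance of the total weight. By Chebyshev's inequality, an early stop has probability at most $8n\tau\cdot n^4\le n^{-2}$. The empty string is selected with probability at most $2n^{-2}$. □

### A.3. Comparing Target and Draft Weights

Put $s_I=(i_I+U_I)/\mu_I$. Under a measure $\mathbb P_*$, let the tokens follow $P$, and let the $s_I$ have density $\varphi$, independently of each other and of the tokens. For any $G\ge0$ depending on a particle's tokens and its $s_I$,
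$$\mathbb E\sum_{\pi\text{ live of length }t}G(\pi)\le\rho^{-k}\,\mathbb E\sum_{\pi\text{ live of length }t}\text{weight}(\pi)G(\pi)=\rho^{-k}\,\mathbb E_*G.\tag{1}$$
The equality follows move by move, because $\mathbb E_U\sum_i\mu^{-1}f((i+U)/\mu)=\int f$ for $f\ge0$ supported on $[0,s_1]$.

All draft weights are functions of these variables, since $\hat\omega_I=\hat\varphi(s_I\mu_I/\hat\mu_I)$. Define
$$\kappa=\beta(1+2b),\qquad E_I=\log(\omega_I/\hat\omega_I)-\kappa\log(\mu_I/\hat\mu_I).$$

**Lemma A.1.** *For every fixed collection $\mathcal I$ of dyadic intervals of one level,*
$$\mathbb E_*\exp\Big(\frac1{2\beta}\sum_{I\in\mathcal I}E_I\Big)\le16.$$

*Proof.* Condition on all tokens and variables that precede $I$. We claim that $\hat\mu_I/\mu_I$ and $\hat\omega_I/\omega_I$ have conditional mean at most one. For a singleton this is clear for the first ratio. Integrating over $s_I$ bounds the mean of the second ratio by the first. For a longer interval, treat its two halves successively.

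Given $r=\hat\mu_I/\mu_I$, the bound $\varphi\le\hat\varphi/z$ shows that $\exp(E_I/(2\beta))$ has mean at most $z^{-2}g(r)$, where
$$g(r)=r^{1/2+b}\,\frac b\beta\int_0^\infty\min\{1,s^{-\beta}\}\Big(\frac{\max\{1,s/r\}}{\max\{1,s\}}\Big)^{1/2}ds.$$
Put $A=b/(3\beta)$ and $A'=b(2b+3)/(\beta(2b+1))$. Integration gives
$$g(r)=\begin{cases}Ar^{3/2+b}+(1-A)r^b&r\le1,\\A'r^{1/2+b}+1-A'&r\ge1.\end{cases}$$
Both one-sided derivatives at $1$ equal $b(2b+3)/(2\beta)$. The second branch is concave. So is the first, because $A(3/2+b)(1/2+b)\le b/3\le(1-A)b(1-b)$.

Thus $g$ is increasing and concave, and Jensen's inequality bounds its conditional mean by $g(1)=1$. Multiplying over the intervals from left to right gives $z^{-2n}\le16$. □

### A.4. The Number of Calls

*Proof of Theorem 4.7.* The decoder always returns $F(P,\text{seed})$, so it is lossless and invariant. Direct evaluation needs at most $2\rho^{-k}\le W$ rows per position. The main loop, direct evaluation and completion each take at most $n$ calls, so $T\le3n$.

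**Batch size.** Fix a complete particle $\pi$ of length $a$, and sum the forecasts from $\pi$ over its descendants of length $t$. Token moves, and label moves for intervals inside $(a,t]$, do not increase the expected sum. At most $k$ other intervals are labelled, and each has at most $1/\rho$ labels. Hence the expected sum is at most $\rho^{-k}$, and the draft tree has expected size at most $ne^\Delta\rho^{-k}$.

This tree is independent of whether $\pi$ is live. By (1), the draft trees of all live particles have expected total size at most $n^2e^\Delta\rho^{-2k}=W/n^2$. So some batch exceeds $W$ with probability at most $n^{-2}$.

**A uniform event.** For cuts $0=a_0<a_1<\dots<a_R<n$, let $\mathcal P$ consist of the maximal dyadic intervals in each $(a_{i-1},a_i]$. Let $\mathcal I_j$ consist of the level-$j$ intervals contained in members of $\mathcal P$. Consider the condition
$$\sum_{I\in\mathcal I_j}E_I\le6kR\lambda\tag{2}$$
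for all $R\ge1$, all cuts, all $j$ and all live particles of length $a_R$. By (1), Lemma A.1 and $2\beta\le3$, it fails with probability at most
$$\sum_{R\ge1}16(k+1)n^R\rho^{-k}\rho^{2kR}\le n^{-2}.$$

**Counting calls.** Suppose (2) holds and the main loop makes more than $R\ge1$ calls. Then some live particle is unread after $R$ calls. Along it, set $a_0=0$, and let $a_i$ be the first length at which the forecast from length $a_{i-1}$ falls below $e^{-\Delta}$.

By induction, the first $i$ calls read all its rows at lengths below $a_i$. Hence $a_1,\dots,a_R$ exist, and
$$\sum_{I\in\mathcal P}\log(1/\hat\omega_I)>R\Delta.$$
Write $j(I)$ for the level of $I$. The definition of $E_I$ telescopes to
$$\sum_{I\in\mathcal P}\kappa^{-j(I)-1}\log\frac{\omega_I}{\hat\omega_I}=\log L(x_{\le a_R})+\sum_{j=0}^k\kappa^{-j-1}\sum_{I\in\mathcal I_j}E_I.$$
We have $\hat\omega_I\le1$, $\omega_I\ge\rho$, $|\mathcal P|\le2kR$ and $\kappa^{-k-1}\ge1-\varepsilon/4$. For large $C$, it follows that
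$$\log L(x_{\le a_R})\ge R\big[(1-\varepsilon/4)\Delta-2k\lambda-6k(k+1)\lambda\big]\ge\frac{R\log W}{1+\varepsilon}.$$

Let $Y\ge0$ be the maximum of $\log L$ over live particles. Together with Theorem 4.4, we have shown that $T\le1+(1+\varepsilon)Y/\log W$ outside an event of probability $5n^{-2}$. That event contributes at most $15/n\le1$ to $\mathbb ET$.

Finally, Jensen's inequality, (1) and data processing give
$$\exp((\alpha-1)\mathbb EY)\le(n+1)\rho^{-k}\exp((\alpha-1)D_\alpha).$$
Thus $\mathbb EY\le D_\alpha+O(k^3/\varepsilon)/(\alpha-1)$, which proves the bound. □

## B. Proofs of the Lower Bounds

The notation here is independent of Section 4. There are finitely many hard targets and drafters. After discarding a null set of seeds, invariance holds for all their pairs, and the output always has positive target probability.

### B.1. Passwords and Sensitive Nodes

**Lemma B.1.** *Let $K=\lceil\log_2(Wn^3)\rceil$, and let the hidden set be independent of the passwords. With probability at least $1-1/n$, no prefix submitted in the first $\lfloor\ell/K\rfloor$ calls contains the complete correct password of a hidden node on its path.*

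*Proof.* Call a prefix in call $i$ *lucky* if it has the first $iK$ bits of such a password right. Until a lucky prefix appears, the answers to the first $i-1$ calls depend on the hidden passwords only through their first $(i-1)K$ bits. So the first lucky prefix appears in call $i$ with probability at most $Wn2^{-K}$. Sum over $i\le n$. □

*Proof of Proposition 4.8.* Let the target emit one hidden password of length $\ell$, followed by zeros. Then $D_\alpha=\ell\log2$. Append a call that submits the first $\ell$ output bits. By the proof of Lemma B.1, $T\ge\lfloor\ell/K\rfloor$ with probability at least $1-1/n$. Hence $\mathbb ET\ge\ell/K-2$ for some password. □

*Proof of Lemma 5.6.* Fix the seed and passwords. For $u$ of depth $t$, let $A_u$ be the set of $\theta$ such that $X$ passes through $u$, $|\mathcal S_t|\le B$ and $w(u,\theta)<1/N$.

Obtain $\theta^u$ from $\theta$ by resampling $\theta[u]$, independently for each $u$. Put $a_u=\Pr[\theta^u\in A_u\mid\theta]$. Then $a_u\le1/N$, and we must bound $p=\sum_u\Pr[A_u]=\mathbb E\sum_ua_u$.

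Suppose $u\ne v$, $\theta^u\in A_u$ and $\theta^v\in A_v$. Making both replacements gives an output that differs from $X(\theta^u)$ or from $X(\theta^v)$. So $v$ is sensitive for $\theta^u$, or $u$ is sensitive for $\theta^v$. Therefore
$$\sum_{u\ne v}\mathbb E\,a_ua_v\le\frac2N\sum_{u,v}\Pr[\theta^u\in A_u,\ v\text{ is sensitive for }\theta^u]\le\frac{2Bp}N.$$
The diagonal terms sum to at most $p/N$. Hence $p^2\le\mathbb E(\sum_ua_u)^2\le(2B+1)p/N$. □

### B.2. Small $\Gamma$ Forces Instability

Fix the seed and passwords throughout this subsection, and compute $\Gamma$ conditionally on them. Let
$$y_t=\big(\theta_{X_{<t}},\ X_t,\ \theta[\text{sibling of }X_{\le t}]\big).$$
The history $y_{\le t}$ specifies $X_{\le t}$ and all parameters outside $\theta[X_{\le t}]$. Consequently
$$\Pr[y_{\le t}]=c_t\,w_t(y_{\le t}),\tag{3}$$
where $c_t$ depends only on $t$.

For an interval $J=(a,b]$, let $\nu_J$ be the conditional law of $y_J$ given $y_{\le a}$. For an integer vector $v$, let $\nu_J^v$ be this law after adding $v_t$ to the first coordinate of each $y_t$. Write $H^2(\mu,\mu')=1-\sum\sqrt{\mu\mu'}$, so that $\mathrm{TV}^2/2\le H^2\le\mathrm{TV}$. With $\xi,\xi'$ independent and uniform on $\{0,1\}^J$, define
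$$h_J(r)=\mathbb E_{\xi,\xi'}H^2\big(\nu_J^{r\xi},\nu_J^{r\xi'}\big),\qquad V_J=\sum_{r\in\{1,2,4,\dots\}}\frac{h_J(r)}r.$$
Both are functions of the history before $J$. Note that $h_J(r)$ is the variance of the random vector $\sqrt{\nu_J^{r\xi}}$.

**Lemma B.2 (Aggregation).** *For disjoint intervals $I_i\subseteq J=(a,b]$,*
$$h_J(r)\ge\tfrac18\,\mathbb E\Big[\min\Big\{1,\sum_ih_{I_i}(r)\Big\}\,\Big|\,y_{\le a}\Big].$$

*Proof.* Consider two laws $\mu,\mu'$ of a sequence of blocks. Let $g_i$ be the value of $H^2$ between their conditional laws of block $i$, and let $G=\sum_ig_i$. Summing from the last block to the first, over sequences with $\mu\mu'>0$, gives
$$\sum\sqrt{\mu\mu'}\prod_i(1-g_i)^{-1}\le1.$$
Hence $\sum\sqrt{\mu\mu'}\,G\le H^2(\mu,\mu')$. Since $\mu\le2\sqrt{\mu\mu'}+(\sqrt\mu-\sqrt{\mu'})^2$, we obtain $\mathbb E_\mu\min\{1,G\}\le4H^2(\mu,\mu')$.

Complete the $I_i$ to a partition of $J$. Apply the inequality to the laws of $(\xi,\xi',y+r\xi)$ and $(\xi,\xi',y+r\xi')$, for which $H^2=h_J(r)$. Here $2g_i$ is the mean squared distance between $\sqrt{\nu_{I_i}^{r\xi}}$ and a vector independent of $\xi_{I_i}$. It is therefore at least the variance $h_{I_i}(r)$. This remains true however the conditional laws are defined on null histories. □

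Put $\mathrm{peak}(J)=\max_{t\in J}\log w_t$. The next lemma says that when peaks barely change, dividing a shift by $k$ costs only a factor of order $k$ in $h$, instead of $k^2$.

**Lemma B.3 (Sharpening).** *Let $I,J,I'$ be consecutive intervals and $\zeta>0$. Let $\eta$ be the probability that $|\mathrm{peak}(I')-\mathrm{peak}(I)|>\zeta$, given the history before $J$. For positive integers $k,r$,*
$$h_J(kr)/k\le6h_{J\cup I'}(r)+4\eta+2\zeta.$$

*Proof.* Fix $\xi,\xi'$ on $J\cup I'$. Shift invariance and the triangle inequality give
$$H^2(\nu_J^{kr\xi},\nu_J^{kr\xi'})\le k\,\mathrm{TV}(\nu_J^{r\xi},\nu_J^{r\xi'}).$$
By (3), the two shifted laws on $J\cup I'$ give a history up to time $t$ probabilities proportional to $w=w_t(y-r\xi)$ and $w'=w_t(y-r\xi')$, with the same constant.

Stop at the first $t\in I'$ with $\log w'\ge\mathrm{peak}(I)-\zeta$, or at the end of $I'$ if there is none. Let $\mu,\mu'$ be the stopped laws. The total variation distance above is at most $\sum(\mu-\mu')_+$. Split this sum according to the first case that applies.

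- If $\mu'\le\mu/4$, then $\mu-\mu'\le3(\sqrt\mu-\sqrt{\mu'})^2$. These histories contribute at most $6H^2(\mu,\mu')$.
- If the threshold was not reached, then $\mu-\mu'\le3\mu'$. These contribute at most $3\eta$.
- Histories with $\log w>\mathrm{peak}(I)+\zeta$ contribute at most $\eta$.
- Otherwise $\mu'\ge e^{-2\zeta}\mu$. These contribute at most $2\zeta$.

Stopping does not increase $H^2$. Average over $\xi,\xi'$. □

**Lemma B.4.** *For $\varepsilon\in(0,1/2]$ there is $C$ such that, for large $q$, some partition of $(0,m]$ into equal intervals, depending only on $\varepsilon$ and $q$, satisfies*
$$\sum_J\mathbb Eh_J(1)\ge q^{1-\varepsilon}\exp(-C\Gamma)/C.$$

*Proof.* Choose a power of two $M\ge4$ so large that
$$\gamma=\frac1{2304(\log_2M+1)}\quad\text{satisfies}\quad\gamma M\ge M^{1/(1+\varepsilon)}.$$
A level-$j$ interval is now an aligned interval of length $M^j$. Put $v_j=(\gamma M)^j/(16q)$, and let $j_*$ be the first level with $Mv_{j_*}>1$. Then $v_{j_*}\le1$, so $M^{j_*}\le(16q)^{1+\varepsilon}\le m$. For $J$ of level $j$, define the deficit
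$$\delta_J=\max\{0,\log(v_j/V_J)\}.$$

**Level zero.** The pair $(\theta_{X_{<t}},X_t)$ never lies in
$$\big([0,q/4)\times\{1\}\big)\cup\big([q/2,3q/4)\times\{0\}\big).$$
The four translates of this set by multiples of $q/4$ partition the space. Their masses sum to one, and one of them is zero. So a shift by $q/4$ moves the law by at least $1/4$ in total variation. Thus $h_J(q/4)\ge1/64$ and $\delta_J=0$.

**One level up.** Let $J$ have level $j+1\le j_*$ and children $J_1,\dots,J_M$. Put $J_i^+=J_i\cup J_{i+1}$, with $J_M^+=J_M$, and define
$$S(r)=\sum_ih_{J_i}(r),\qquad G(r)=\sum_ih_{J_i^+}(r),\qquad Y=\sum_r\frac{\min\{1,G(r)\}}r.$$
Applying Lemma B.2 separately to odd and even $i$ gives
$$V_J\ge\tfrac1{16}\,\mathbb E[Y\mid\text{history before }J].\tag{4}$$
Write $\bar V=\sum_iV_{J_i}=\sum_rS(r)/r$. Since $G\ge S$ and $S\le M$, we always have $Y\ge\bar V/M$.

Take $\zeta=1/(8M)$. For $1<i<M$, let $\eta_i$ be the probability in Lemma B.3 for $J_{i-1},J_i,J_{i+1}$. Call $J$ *good* if $\sum_i\eta_i\le1/16$, and *bad* otherwise. If $J$ is good, summing that lemma gives $(S(kr)-2)/k\le6G(r)+1/2$. Therefore
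$$S(kr)\ge3k\quad\Longrightarrow\quad G(r)\ge1/12.\tag{5}$$

We claim that, if $J$ is good,
$$Y\ge16\gamma\min\{1,\bar V\}.\tag{6}$$
Call $r$ *heavy* if $S(r)>3$. If the other scales supply half of $\bar V$, then $Y\ge\bar V/6$ and (6) holds.

Otherwise, let $r_0$ maximize $S(r)/r$ among heavy scales, with value $A$, and let $r_1$ be the smallest heavy scale. The scales $r\ge Mr_1$ contribute at most $2/r_1\le A$. Hence $\bar V/2\le A(\log_2M+1)$. Apply (5) with $kr=r_0$, where $k$ is the largest power of two not exceeding $\min\{r_0,S(r_0)/3\}$. This gives $Y\ge k/(12r_0)\ge\min\{1,A\}/72$, proving (6).

The arithmetic–geometric mean inequality and $Mv_j\le1$ give
$$\min\{1,\bar V\}\ge Mv_j\exp\Big(-\frac1M\sum_i\delta_{J_i}\Big).$$
Use (6) when $J$ is good and $Y\ge\bar V/M$ when it is bad. Then (4) and Jensen's inequality yield
$$\mathbb E\delta_J\le\frac1M\sum_i\mathbb E\delta_{J_i}+\Pr[J\text{ is bad}]\log M.\tag{7}$$

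**Bad intervals are paid for by $\Gamma$.** For $I$ of level $j$, let
$$\mathrm{top}(I)=\max\{\mathrm{peak}(I),\,j-\log m\}\le0.$$
Put $d_i=\mathrm{top}(J)-\mathrm{top}(J_i)\ge0$. If $d_i<1$, then $\mathrm{top}(J_i)=\mathrm{peak}(J_i)$. So $d_{i-1}+d_{i+1}\le\zeta$ implies that the peaks of $J_{i-1}$ and $J_{i+1}$ differ by at most $\zeta$. Two applications of Markov's inequality give
$$\Pr[J\text{ is bad}]\le256M^2\cdot\frac1M\sum_i\mathbb Ed_i.$$

Average over the intervals of each level and sum over levels. The differences of tops telescope to at most $\Gamma$. By (7), the average expected deficit at level $j_*$ is at most $256M^2\Gamma\log M$.

**Conclusion.** The triangle inequality for $H$ gives $h_J(r)\le\min\{1,r^2h_J(1)\}$, so $V_J\le4\sqrt{h_J(1)}$. At level $j_*$, it follows that $h_J(1)\ge\exp(-2\delta_J)/(16M^2)$. There are at least $m/(16q)^{1+\varepsilon}$ such intervals. Jensen's inequality finishes the proof. □

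### B.3. Instability Costs Calls

*Proof of Lemma 5.7.* We construct fair bets on the bits $\xi$ that gain in expectation along the output path. We then bound the gain that one call can produce. Recall that $\theta=\theta'-\xi$, and that $\xi$ is independent of $\theta'$.

**The bets.** Take an interval $J=(a,b]$ from Lemma B.4 and $x\in\{0,1\}^b$. Its *path nodes* are $x_{\le a},\dots,x_{\le b-1}$. Let $\mathbb E_J$ average over their bits $\xi$, with $\theta'$ and all other bits fixed. Put
$$\Lambda=\frac{w(x,\theta)}{\mathbb E_Jw(x,\theta)},\qquad f=\frac{\Lambda-1}{\Lambda+1},\qquad Z_J(x)=1+\frac{f-\mathbb E_Jf}4,$$
with $\Lambda=1$ if the denominator vanishes. Then $Z_J(x)\in[1/2,3/2]$ and $\mathbb E_JZ_J(x)=1$. Moreover, $Z_J(x)$ depends on no parameter or bit at $x$ or below.

Let $D=\mathbb E_J[(\Lambda+1)f^2]$. Then
$$\mathbb E_J[\Lambda(f-\mathbb E_Jf)]=D,\qquad\mathbb E_J[\Lambda(f-\mathbb E_Jf)^2]\le2D,\qquad D\ge\mathrm{Var}_J\sqrt\Lambda.$$
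Since $\log(1+s)\ge s-s^2$ for $s\ge-1/2$, we get $\mathbb E_J[\Lambda\log Z_J]\ge D/8$. Hence, by (3),
$$\mathbb E\log Z_J(X_{\le b})=\sum_x\mathbb E[w(x,\theta)\log Z_J(x)]\ge\frac18\sum_x\mathbb E\,\mathrm{Var}_J\sqrt{w(x,\theta)}=\frac18\mathbb Eh_J(1).\tag{8}$$

**The gain per call.** Let a call *open* every previously unopened node on the decision path of a submitted prefix, revealing its bit $\xi$. Add a last call that opens the rest of the output path. Given the seed, the passwords, $\theta'$ and the opened bits, the next batch is determined, and the unopened bits are independent and fair.

A call opens at most $Wm$ nodes. Consider each child $x$ of such a node whose depth is the end of an interval. Let $\Pi_x$ be the product of the bets along $x$ whose path nodes are all opened by this call. Integrating from the last interval to the first shows that $\Pi_x$ has conditional mean one. Thus $\log(1+\sum_x\Pi_x)$ has conditional mean at most $\log(1+2Wm)$.

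Each call opens a contiguous segment of the output path. The intervals within that segment contribute at most $\log(1+\sum_x\Pi_x)$ to $\sum_J\log Z_J$. At most $T$ intervals cross a boundary between segments, and each contributes at most $\log(3/2)$. Summing over calls gives
$$\sum_J\mathbb E\log Z_J\le(\mathbb ET+1)\log(5Wm).$$
Combine this with (8) and Lemma B.4, averaging the latter over the seed and passwords by Jensen's inequality. □

### B.4. Proofs of the Theorems

For neighbouring decision rows $p,p'$,
$$\chi^2\Big(p\,\Big\|\,\frac{p+p'}2\Big)\le\sum(\sqrt p-\sqrt{p'})^2\le(2\pi/q)^2\le\frac5{8m}.\tag{9}$$
So the blurred drafter always has $D_2\le5/8$. In both proofs, take $q$ to be the largest power of two with $m(\ell+1)\le n$. Then $m>n/(4(\ell+1))$.

*Proof of Theorem 5.1.* Suppose $\mathbb ET\le n^c$ on every pair with $D_{1+1/n}\le1$. Set $\ell=\lceil n^{4c}\rceil$, and hide each node independently with probability $n^{-1-c}$.

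With the forgetful drafter, $0\le\log L\le n$ on the support of $P$. Since $e^s\le1+2s$ on $[0,1]$, this gives $D_{1+1/n}\le2\,\mathrm{KL}$. The mean of KL is at most $m\ell n^{-1-c}\le n^{-c}$. So $D_{1+1/n}\le1$ except with probability $O(n^{-c})$.

In Lemma B.1 we have $K=O(n^c)$. By Markov's inequality, $T\le\ell/K$ except with probability $O(n^{-c})$. Thus, with probability $1-O(n^{-c})$, the decoder reads no decision row at or below a hidden node.

On that event no hidden node $u$ is sensitive. Indeed, change $\theta[u]$ in the target and keep the drafter fixed. The run is unchanged, so by invariance $X$ is unchanged.

The hidden set is independent of the sensitive set. It meets any set of at least $n^{1+c}$ nodes with probability at least $1-1/e$. Therefore
$$\Pr\Big[\sum_t|\mathcal S_t|\ge n^{1+c}\Big]=O(n^{-c}).$$
Since $m=\Omega(n^{1-4c})$, the average over $t$ of $\Pr[|\mathcal S_t|>n^{6c}]$ is $O(n^{-c})$. Lemma 5.6 with $B=n^{6c}$ and $N=n^{7c}$ gives $\Gamma\le8c\log n$ for large $n$.

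The assumed bound on calls also applies to the blurred drafter. Lemma 5.7 with $\varepsilon=1/2$ now gives
$$(n^c+1)\big(n^c+\log(5n)\big)\ge\Omega\big(n^{1/4-c-8cC_{1/2}}\big).$$
For a sufficiently small absolute $c$, this fails for large $n$. □

*Proof of Theorem 5.2.* We may assume $\varepsilon\le1/2$. Set $\ell=0$ and use the blurred drafter. By (9), its rows have $\chi^2\le3/n$.

As above, the decoder must read a row at or below each sensitive node. So every sensitive node is processed, and $\mathbb E\sum_t|\mathcal S_t|\le n^{1+c}$. Lemma 5.6 with $B=n^{2c}$ and $N=n^{3c}$ gives $\Gamma\le4c\log n$ for large $n$. Since $q\ge\sqrt n$, Lemma 5.7 yields
$$\mathbb ET+1=\Omega\big(n^{(1-\varepsilon)/2-c-4cC_\varepsilon}\big).$$
Choose $c$ so that $c+4cC_\varepsilon<\varepsilon/2$. □
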